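# The Lawnmower Is Not Optimal for Learning Planar Matérn Flows of Smoothness ν > 1/2 from Exact Curve Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Active learning from curve observations asks for the trajectory that leaves the smallest integrated posterior variance. We study this problem for long horizons in the plane, with bounded speed, a centered Matérn prior of smoothness $\nu$ and noise-free observations. The natural candidate is the lawnmower, a sweep along equally spaced straight tracks. We show that it is not asymptotically optimal for any $\nu>1/2$. For large $\nu$ it takes $(4/(\pi e)+o(1))\,\nu$ times as long as an optimal trajectory to reach a given small variance. A dither of vanishing amplitude and vanishing relative length reduces this factor to $1+O(\log\nu/\nu)$. Finally, we prove that even the dithered lawnmower is not asymptotically optimal for infinitely many half-integers $\nu$: meandering tracks are strictly better, although they have to be spaced further apart. The last proof does not identify these values of $\nu$.

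## I. Introduction

A system that measures an unknown flow while it moves observes the flow on a curve. Reichel and Hirche [1] model the flow by a Gaussian process (GP), condition on the whole curve, and minimize the integrated posterior variance. They obtain gradients and a necessary condition for a regularized version of this problem. This leaves open how small the objective can be made and what a globally good trajectory looks like.

The usual answer in field mapping is the lawnmower. It is a standard baseline for informative path planning, where the available guarantees are approximation factors or certified variance levels [2], [3]. Several neighboring problems suggest that it is optimal for long horizons. Among connected planar sets of large prescribed length, equally spaced parallel lines asymptotically optimize the average distance [4], the compliance of a membrane [5] and its first eigenvalue [6]. Sampling of bandlimited fields on parallel lines, and the degeneracy of that problem for unrestricted curves, are studied in [7].

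Two known effects point in the other direction. A smooth random field carries more information in an infinitesimal neighborhood of a curve than on the curve itself [8]. Also, fast oscillations of a boundary can create additional boundary conditions for operators of higher order [9]. Our dither is a version of the second effect. We know of no result that compares either kind of straight track with the optimum of the integrated variance.

We make this comparison for centered Matérn priors in the plane, with exact observations and a speed limit as the only constraint. The lawnmower is suboptimal for every $\nu>1/2$. For large $\nu$ we determine the optimal learning time up to a factor $1+O(\log\nu/\nu)$, and the dithered lawnmower attains it to that accuracy.

The main contribution is that the analogy with [4]–[6] fails even after dithering. For infinitely many half-integers $\nu$, straight tracks are not a local minimum. Bending them costs length and yields two gains. On average over $\nu$, the first gain pays for the length to leading order. The second grows with the logarithm of the bending frequency and decides the comparison.

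## II. Problem Statement

The system is
$$\dot x=u+r(x),\qquad x(0)=0,\qquad x(t)\in\mathbb R^2,\quad |u(t)|\le1 .$$
The components of $r$ are independent centered GPs with the Matérn kernel
$$k(z,z')=\frac1{(2\pi)^2}\int_{\mathbb R^2}\frac{e^{i\omega\cdot(z-z')}}{(1+|\omega|^2)^s}\,d\omega,\qquad s=\nu+1,\quad\nu>0 .$$
It suffices to consider one component. Its reproducing kernel Hilbert space is $H^s(\mathbb R^2)$, and its posterior variance after exact observation on a trace is
$$k_x(z,z)=\sup\{f(z)^2:\ \|f\|_{H^s}\le1,\ f=0\text{ on }x([0,T])\}.\tag{1}$$

As in the fixed end time problem of [1], planning uses the prior mean in place of $r$. With $\mathcal X=[0,1]^2$ the problem is
$$I^*(T)=\inf\{I(x):\ x(0)=0,\ |\dot x|\le1\text{ on }[0,T]\},\qquad I(x)=\int_{\mathcal X}k_x(z,z)\,dz .\tag{2}$$
Trajectories may leave $\mathcal X$.

Write $z=(z_1,y)$. A smooth periodic *profile* $\varphi$ defines the tracks
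$$\Sigma_\varphi=\{y=\varphi(z_1)+2j+1,\ j\in\mathbb Z\}.$$
Their length per unit area is $L(\varphi)=\frac12\operatorname{mean}\sqrt{1+\varphi'^2}$. The *survey* with profile $\varphi$ and scale $h$ follows those arcs of $h\Sigma_\varphi$ over $0\le z_1\le1$ that meet $\mathcal X$. It takes them in alternating directions and joins them by vertical segments. Its duration is $T=(L(\varphi)+o(1))/h$ as $h\to0$. The *lawnmower* is the survey with $\varphi=0$.

## III. Transformation of the Problem

In this section, we reduce the long-horizon cost of a survey to one constant. Proofs omitted from the main text are in the appendix.

### A. Objective

Let $\|\cdot\|$ be the $L^2$ norm and $|f|_s^2=(2\pi)^{-2}\int|\omega|^{2s}|\hat f|^2$. For $f\in H^s$ and an integer $1\le n\le s$,
$$\|f\|\le a^n|f|_n\quad\Longrightarrow\quad\|f\|\le a^s|f|_s\quad\text{and}\quad\sup|f|\le Ca^\nu|f|_s .\tag{3}$$
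The first conclusion follows from $|f|_n\le\|f\|^{1-n/s}|f|_s^{n/s}$. For the second, split the Fourier integral at $|\omega|=1/a$. The constant $C$ is bounded for $\nu\ge1$.

Define
$$\mathcal H_\varphi=\{f\in H^s: f=0\text{ on }\Sigma_\varphi\},\qquad
\mathcal H_\varphi^+=\{f\in H^s:\partial_y^jf=0\text{ on }\Sigma_\varphi\text{ for }0\le j<\nu+\tfrac12\},$$
with derivatives understood as traces. On both spaces, Wirtinger's inequality on vertical segments gives the premise of (3) with $n=1$ and $a=2/\pi$. Hence $|\cdot|_s$ is an equivalent norm there. Put
$$v_\varphi(z)=\sup\{f(z)^2:f\in\mathcal H_\varphi,\ |f|_s\le1\},\qquad\Theta(\varphi)=L(\varphi)^{2\nu}\operatorname{mean}v_\varphi .$$
Define $v_\varphi^+$ and $\Theta^+(\varphi)$ in the same way from $\mathcal H_\varphi^+$.

**Proposition III.1.** The surveys with profile $\varphi$ satisfy $T^{2\nu}I(x)\to\Theta(\varphi)$ as $h\to0$.

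A survey therefore needs the time $(1+o(1))(\Theta/\eta)^{1/(2\nu)}$ to reach a small integrated variance $\eta$.

### B. Dither

Let $J$ be the largest integer below $\nu+\frac12$. Fix $\delta>0$ with $J(1+\delta)<\nu+\frac12$, and set
$$\varphi_N(z_1)=\varphi(z_1)+N^{-1-\delta}\cos Nz_1 ,$$
where $N$ runs through the multiples of a base frequency of $\varphi$.

**Proposition III.2.** $\Theta(\varphi_N)\to\Theta^+(\varphi)$ as $N\to\infty$.

Letting $N$ grow slowly with $T$ gives *dithered surveys* with the constant $\Theta^+(\varphi)$. Since $I^*$ is nonincreasing,
$$\limsup_{T\to\infty}T^{2\nu}I^*(T)\le\Theta^+(\varphi)\quad\text{for every profile }\varphi .\tag{4}$$

## IV. Comparison with the Optimum

Let $\Theta_*$ and $\Theta^*$ be the lower and upper limits of $T^{2\nu}I^*(T)$ as $T\to\infty$.

**Theorem IV.1.**

(a) For every $\nu>0$,
$$\Theta_*\ge\frac{s+1}{\pi\,4^{s+\nu}\,\Gamma(s+1)^2\,(2\nu+1)} .$$

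(b) For every $\nu>\frac12$, we have $\Theta^*\le\Theta^+(0)<\Theta(0)$.

(c) As $\nu\to\infty$, the $2\nu$-th roots of $\Theta_*$, $\Theta^*$ and $\Theta^+(0)$ all equal
$$\frac e{4\nu}\Big(1+O\Big(\frac{\log\nu}\nu\Big)\Big),\qquad\text{whereas}\qquad\Theta(0)^{1/(2\nu)}=\frac1\pi\Big(1+O\Big(\frac{\log\nu}\nu\Big)\Big).$$

*Proof.* (a) The function $b(z)=(1-|z|^2)_+^s$ has the Fourier transform $2\pi\,2^s\Gamma(s+1)J_{s+1}(|\omega|)/|\omega|^{s+1}$. From $\int_0^\infty J_{s+1}(t)^2\,dt/t=1/(2s+2)$ we get
$$|b|_s^2=\pi4^s\Gamma(s+1)^2/(s+1).$$
Let $d(z)$ be the distance to the trace and $a=1/(2T)$. Insert into (1) a copy of $b$ with center $z$ and radius $\min(d(z),a)$. Uniformly over all trajectories,
$$k_x(z,z)\ge(1-o(1))\min(d(z),a)^{2\nu}/|b|_s^2 .$$
The $t$-neighborhood of a curve of length at most $T$ has area at most $2tT+\pi t^2$. As in the average distance problem [4], this gives
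$$\int_{\mathcal X}\min(d,a)^{2\nu}\ge\int_0^a2\nu t^{2\nu-1}(1-2tT-\pi t^2)\,dt=\frac{(1-o(1))\,a^{2\nu}}{2\nu+1}.$$

(b) For $\nu>\frac12$, $\mathcal H_0^+$ is a proper closed subspace of $\mathcal H_0$. A unit vector $f$ in its orthogonal complement gives $v_0\ge v_0^++f^2$. Now use (4).

(c) Let $n=\lfloor s\rfloor$. By Boggio's formula [10], the reproducing kernel of $H^n_0(-1,1)$ with norm $\|f^{(n)}\|$ has the diagonal
$$\frac{(1-y^2)^{2n-1}}{2^{2n-1}(2n-1)((n-1)!)^2}.$$
So the premise of (3) holds on $\mathcal H_0^+$ with $a=\frac e{2\nu}(1+O(\log\nu/\nu))$. Together with $L(0)=\frac12$, part (a) and Stirling's formula, this proves the first claim.

For $\Theta(0)$, the upper bound is (3) with $a=2/\pi$. For the lower bound, fix a real Schwartz function $\chi$ with $\chi(0)=1$ and spectrum in the unit disc. Then $f(z')=\cos(\pi y'/2)\chi((z'-z)/s)$ lies in $\mathcal H_0$, and $|f|_s\le Cs(\pi/2+1/s)^s$. Hence $v_0(z)\ge cs^{-2}(2/\pi)^{2s}\cos^2(\pi y/2)$. ∎

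Part (c) suggests that the dithered lawnmower is exactly optimal in the long-horizon limit. In general it is not.

**Theorem IV.2.** There is a constant $K$ such that the following holds for infinitely many integers $m$. For $\nu=m-\frac12$ and all sufficiently small $\varepsilon>0$, the profile $\varphi(z_1)=2\varepsilon\cos(Kmz_1)$ satisfies
$$\Theta^*\le\Theta^+(\varphi)<\Theta^+(0).$$

The extra length of the meander is included in $\Theta^+(\varphi)$, so this compares surveys of equal duration.

## V. Second Variation

In this section, we derive Theorem IV.2 from three propositions. Let $m\ge2$ and $s=m+\frac12$. The constraints in $\mathcal H^+_\varphi$ then have the orders $0,\dots,m-1$.

For a frequency $\omega=(\ell,\xi_0)$, all sums run over the lattice $\xi\in\xi_0+\pi\mathbb Z=\kappa+\pi\mathbb Z$, where $|\kappa|\le\pi/2$. We omit the null set $\kappa=0$. Put
$$w_\ell(\xi)=(\ell^2+\xi^2)^{-s}.$$
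Let $P_\omega$ be the best approximation of the indicator $\mathbf 1_{\xi_0}$ by polynomials of degree less than $m$, in the least squares sense with weight $w_\ell$. Let $R_\omega=\mathbf 1_{\xi_0}-P_\omega$. Write $c(P)$ for the coefficient of $\xi^{m-1}$ in a polynomial $P$, and set
$$G_0(\omega)=\sum w_\ell R_\omega^2,\qquad\Phi_\omega=\sum w_\ell\,\xi^mR_\omega,\qquad\Psi_\omega=c(P_\omega),$$
$$V_m=\int_{\mathbb R^2}G_0\,d\omega,\qquad D_m=\int_{|\ell|\le3m}\Phi_\omega^2\,d\omega,\qquad E_m=\int_{|\ell|\le3m}\Psi_\omega^2\,d\omega .$$
Finally, let $Z_\omega=(\xi_0-\xi)P_\omega$ and
$$F_\omega(\ell')=\inf_Z\Big\{\sum w_\ell(Z-Z_\omega)^2+\sum(w_{\ell'}-w_\ell)Z^2\Big\},\tag{5}$$
where $Z$ runs through the real polynomials with $\deg(Z-Z_\omega)<m$. Both sums converge absolutely.

**Proposition V.1.** For $q>0$ and $\varphi_\varepsilon=2\varepsilon\cos qz_1$,
$$\limsup_{\varepsilon\to0}\frac1{\varepsilon^2}\Big(\frac{\Theta^+(\varphi_\varepsilon)}{\Theta^+(0)}-1\Big)\le2\nu q^2+\frac1{V_m}\int\big[F_\omega(\ell+q)+F_\omega(\ell-q)\big]\,d\omega .\tag{6}$$

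The term $2\nu q^2$ is the price of the extra length. The next statement isolates the two gains.

**Proposition V.2.** Let $\tau=m(m+1)/4$ and $q=Km$, with $K$ fixed and sufficiently large. As $m\to\infty$,
$$\frac12\int\big[F_\omega(\ell+q)+F_\omega(\ell-q)\big]\,d\omega\le-\pi\tau m^2(K^2-10)D_m-\frac2\pi\log\Big(\frac K{18}\Big)E_m+o(V_m).$$

**Proposition V.3.** There is $c_0>0$ such that
$$\liminf_{M\to\infty}\frac1{\log M}\sum_{m=2}^M\frac{D_m}{V_m}\ge\frac4\pi,\qquad\liminf_{M\to\infty}\frac1{\log M}\sum_{m=2}^M\frac{E_m}{m^4V_m}\ge c_0 .$$

*Proof of Theorem IV.2.* Suppose that the right side of (6), with $q=Km$, is nonnegative for all large $m$. Divide it by $2m^4$, sum over $m\le M$, and divide by $\log M$. Since $\nu\le m$ and $\tau\ge m^2/4$, Propositions V.2 and V.3 give
$$0\le K^2-(K^2-10)-\frac{2c_0}\pi\log\frac K{18}.$$
This is false for large $K$. For such a $K$, the right side of (6) is therefore negative for infinitely many $m$. The claim follows with (4). ∎

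## VI. Conclusion

For exact curve observations of a centered planar Matérn field with $\nu>\frac12$, the lawnmower is not asymptotically optimal. A dither recovers almost all of the loss when $\nu$ is large. For infinitely many half-integers $\nu$, a meander improves on the dither.

For a fixed trajectory, the regularized variance of [1] converges to (1) as its parameter $\alpha$ tends to zero. Each strict comparison between two fixed trajectories therefore persists for small $\alpha$, but we give no threshold.

Theorem IV.2 rests on an average over $\nu$. It neither quantifies the gain nor decides the cases $\nu=\frac12,\frac32,\frac52$. The optimal constant for a fixed $\nu$ remains unknown.

## Appendix

### A. Proof of Proposition III.1

After rescaling, $h^{-2\nu}k_x(hz,hz)$ is the supremum (1) for the weight $(h^2+|\omega|^2)^s$ and the rescaled trace. Take points $z_h$ such that $hz_h$ tends to an interior point of $\mathcal X$ and $z_h\to z$ modulo the periods. After translation by periods, the trace agrees with $\Sigma_\varphi$ on discs whose radii tend to infinity. Compactly supported functions are dense in $\mathcal H_\varphi$, so the lower limit of the rescaled variance is at least $v_\varphi(z)$.

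Conversely, let $f_h$ be admissible in the rescaled supremum, so that $|f_h|_s\le1$. A polynomial of degree less than $s$ vanishes identically if it vanishes on more than $s$ tracks over a common interval. The Bramble–Hilbert lemma [11] therefore bounds $\|f_h\|_{H^s(B)}$ by a constant times the local seminorm of order $s$. Here $B$ is any disc of a fixed large radius with center in the rescaled square. In particular, the rescaled variances are uniformly bounded.

Summing over a cover of bounded overlap shows that a subsequence of $f_h$ converges weakly in $H^s_{\rm loc}$ to some $f\in\mathcal H_\varphi$. Lower semicontinuity of the Sobolev–Slobodeckij seminorm gives $|f|_s\le1$. So the upper limit is at most $v_\varphi(z)$. Integrating over $\mathcal X$ proves the claim. ∎

### B. Proof of Proposition III.2

We have $L(\varphi_N)\to L(\varphi)$, and the $v_{\varphi_N}$ are uniformly bounded by (3). It suffices to prove $v_{\varphi_N}\to v_\varphi^+$ pointwise.

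An element of $H^{-s}$ supported on a line is a sum of layers of orders $j<s-\frac12$ [12, Lemma 3.39]. After a cutoff and a shear, it follows that $C_c^\infty(\mathbb R^2\setminus\Sigma_\varphi)$ is dense in $\mathcal H^+_\varphi$. This gives $\liminf v_{\varphi_N}\ge v_\varphi^+$.

For the converse, let $f_N\in\mathcal H_{\varphi_N}$ with $|f_N|_s\le1$ converge weakly to $f$. We show that $f\in\mathcal H_\varphi^+$. Fix a track of $\Sigma_\varphi$, and let $f_{N,j}$ be the trace of $\partial_y^jf_N$ on it. For $j\le J$, these traces are bounded in $H^{\nu+1/2-j}(\mathbb R)$. Also, $f_N$ is bounded in $L^2(dz_1;C^{J,\gamma})$ for some $\gamma>0$. With $a=N^{-1-\delta}$, Taylor's formula gives
$$\sum_{j\le J}\frac{(a\cos Nz_1)^j}{j!}f_{N,j}=o(a^J)\quad\text{in }L^2(\mathbb R).$$
Test this with $a^{-p}\chi(z_1)e^{-ipNz_1}$, where $\chi\in C_c^\infty$ and $0\le p\le J$.

- The terms with $j>p$ are $O(a)$.
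- The terms with $j<p$ contain only nonzero multiples of the frequency $N$. They are $O(a^{j-p}N^{j-\nu-1/2})$, which tends to zero by the choice of $\delta$.
- The term with $j=p$ equals $(2^pp!)^{-1}\int\chi f_{N,p}+o(1)$.

Hence all traces of $f$ up to order $J$ vanish. ∎

### C. Proof of Proposition V.1

Constants in this proof may depend on $m$ and $q$. The Floquet–Bloch decomposition gives
$$\operatorname{mean}v^+_{\varphi_\varepsilon}=(2\pi)^{-2}\int G_\varepsilon(\omega)\,d\omega .$$
Here $G_\varepsilon(\omega)$ is the supremum of $|f_\omega|^2$ over all series
$$f=\sum_{\omega'}f_{\omega'}e^{i(\ell'z_1+\xi(y-1))},\qquad\omega'=(\ell',\xi)\in\omega+q\mathbb Z\times\pi\mathbb Z,$$
that satisfy the $m$ trace conditions and $\sum|\omega'|^{2s}|f_{\omega'}|^2\le1$. For $\varepsilon=0$, duality shows that this is the $G_0$ of Section V.

*Step 1: domination.* The shear $S_\varepsilon f(z_1,y)=f(z_1,y-\varphi_\varepsilon(z_1))$ multiplies the $\xi$-component by $e^{-i\xi\varphi_\varepsilon}$. It is unitary on $L^2$ and uniformly bounded on $H^{\pm s}$ for $|\varepsilon|\le1$. The form $f\mapsto|S_\varepsilon f|_s^2$ is uniformly coercive on the fixed space with straight constraints.

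Its $p$-th derivative in $\varepsilon$ is given by $\xi^p$ times a $p$-fold commutator of $\cos qz_1$ with the multiplier $|\omega|^{2s}$. This commutator consists of shifts and $p$-th differences in $\ell$, of size $O((1+|\omega|)^{2s-p})$ for $p\le3$. So the first three derivatives are uniformly bounded forms on $H^s$.

Now $G_\varepsilon(\omega)$ is the inverse form evaluated on $S_\varepsilon^*$ of the plane wave with frequency $\omega$. The $p$-th derivative of this vector has $H^{-s}$ norm $O((1+|\omega|)^{p-s})$. Translation by $\pi/q$ shows that $G_\varepsilon$ is even in $\varepsilon$. Hence
$$|G_\varepsilon(\omega)-G_0(\omega)|\le C\varepsilon^2(1+|\omega|)^{2-2s},\tag{7}$$
which is integrable because $s>2$.

*Step 2: a trial estimator.* Fix $\omega$ and real polynomials $P_\pm$ of degree less than $m$. Define $A_j(\xi)$ by
$$e^{-i\xi\varphi_\varepsilon(z_1)}\big(P_\omega+i\varepsilon P_+e^{iqz_1}+i\varepsilon P_-e^{-iqz_1}\big)=\sum_{j\in\mathbb Z}A_j(\xi)e^{ijqz_1}.$$
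By the trace conditions, the array with entry $A_j(\xi)$ at $(\ell+jq,\xi)$ is orthogonal to every admissible $f$. Cauchy–Schwarz and Parseval's identity in $z_1$ give
$$G_\varepsilon(\omega)\le w_\ell(\xi_0)\big(1-2\operatorname{Re}A_0(\xi_0)\big)+\sum w_\ell\big(P_\omega^2+\varepsilon^2P_+^2+\varepsilon^2P_-^2\big)+\sum_{j\ne0}\sum(w_{\ell+jq}-w_\ell)|A_j|^2 .$$
For fixed $\xi$,
$$A_0=P_\omega+\varepsilon^2\sum_\pm\big(\xi P_\pm-\tfrac12\xi^2P_\omega\big)+O(\varepsilon^3),\qquad A_{\pm1}=i\varepsilon Z_\pm+O(\varepsilon^2),\qquad Z_\pm=P_\pm-\xi P_\omega ,$$
and the modes $|j|\ge2$ contribute $O(\varepsilon^4)$. We may expand under the sum, because
$$|w_{\ell+jq}-w_\ell|\le C_\omega\,j^2|\xi|^{-2s-2},\qquad\sum_jj^2|A_j|^2=O\big(\varepsilon^2(1+|\xi|)^{2m}\big).$$

The constant term is $G_0(\omega)$. For $\deg P<m$ we have $\sum w_\ell P_\omega P=w_\ell(\xi_0)P(\xi_0)$. The coefficient of $\varepsilon^2$ is therefore
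$$\sum_\pm\Big\{\sum w_\ell(P_\pm-\xi_0P_\omega)^2+\sum(w_{\ell\pm q}-w_\ell)Z_\pm^2\Big\}.$$
Since $P_\pm-\xi_0P_\omega=Z_\pm-Z_\omega$, its infimum is $F_\omega(\ell+q)+F_\omega(\ell-q)$. Fatou's lemma with (7), and $L(\varphi_\varepsilon)/L(0)=1+\varepsilon^2q^2+O(\varepsilon^4)$, give (6). ∎

### D. Proof of Proposition V.2

From now on, $m$ is large and constants do not depend on $m$. In this proof they do not depend on $K$ either.

*Step 1: sums and integrals.* Let $\ell\ge3m$, let $Z$ be a real polynomial of degree at most $m$, and put $N_\ell(Z)=\int(\xi^2+\ell^2)^{-s-1}Z^2\,d\xi$. We claim that
$$\Big|\lim_{R\to\infty}\Big(\pi\sum_{|\xi|\le R}w_\ell Z^2-\int_{-R}^Rw_\ell Z^2\Big)\Big|\le e^{-\ell/4}N_\ell(Z).\tag{8}$$
By the residue theorem, the limit is a sum of two integrals of $w_\ell Z^2$ against kernels of size $O(e^{-2|\operatorname{Im}\zeta|})$. They run over the contour $\zeta=t+i(\ell/2+|t|)$ and its conjugate.

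The function $Z(\zeta)(\zeta+i\ell)^{-s-1}$ lies in the Hardy space of the upper half-plane. Thus
$$|Z(\zeta)|^2\le N_\ell(Z)\,|\zeta+i\ell|^{2s+2}/(4\pi\operatorname{Im}\zeta).$$
On the upper contour, $|\zeta+i\ell|\le6|\zeta-i\ell|$. The left side of (8) is therefore at most $C\ell\,6^se^{-\ell}N_\ell(Z)$. Since $6^s\le3e^{0.6\ell}$, the claim follows.

*Step 2: the continuous problem.* Write $\Phi=\Phi_\omega$ and $\Psi=\Psi_\omega$. For polynomials $Z=-\Psi\xi^m+\dots$ and $\ell>0$, put
$$\mathcal G_\ell(Z)=\frac1\pi\lim_{R\to\infty}\Big(\int_{-R}^Rw_\ell Z^2-2\Psi^2\log R\Big)-2\Phi\,c(Z).$$
For $j\le m$, let $p_j$ be the monic polynomial of degree $j$ that is orthogonal to all lower degrees for $w_\ell\,d\xi$. For $\ell=1$, Rodrigues' formula reads
$$w_1p_{m-1}=\frac{2(-1)^{m-1}}{(m+1)!}\frac{d^{m-1}}{d\xi^{m-1}}(1+\xi^2)^{-3/2}.$$
Integration by parts and scaling give $\int w_\ell p_{m-1}^2=1/(\tau\ell^2)$. By parity, $c(p_m)=0$. Hence the minimizer of $\mathcal G_\ell$ is $Z^\ell=-\Psi p_m+\pi\tau\ell^2\Phi p_{m-1}$, and scaling gives
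$$\mathcal G_\ell(Z)=\Psi^2\Big(c_m-\frac2\pi\log\ell\Big)-\pi\tau\ell^2\Phi^2+\frac1\pi\int w_\ell(Z-Z^\ell)^2\tag{9}$$
with $c_m$ independent of $\ell$. Differentiating the minimum in $\ell$ yields
$$N_\ell(Z^\ell)=(\Psi^2\ell^{-2}+\pi^2\tau\Phi^2)/s .$$

*Step 3: $|\ell|\le3m$.* Let $\ell'=|\ell\pm q|$, so that $\ell'\ge q/2\ge3m$. For $\deg Y<m$,
$$\sum w_\ell Z_\omega Y=\sum w_\ell R_\omega(\xi-\xi_0)Y=\Phi\,c(Y).$$
Add the nonnegative number $\sum(w_\ell-w_{3m})Z_\omega^2$ to the expression in (5). This gives
$$F_\omega(\ell')\le\sum\big(w_{\ell'}Z^2-w_{3m}Z_\omega^2\big)-2\Phi\,c(Z-Z_\omega).$$
Take $Z=Z^{\ell'}$. By (8), the right side differs from $\mathcal G_{\ell'}(Z^{\ell'})-\mathcal G_{3m}(Z_\omega)$ by at most
$$e^{-3m/4}\big(N_{\ell'}(Z^{\ell'})+N_{3m}(Z_\omega)\big).$$
We have $N_{3m}(Z_\omega)\le2N_{3m}(Z^{3m})+2\int w_{3m}(Z_\omega-Z^{3m})^2$. The last integral is absorbed by the last term of (9). Therefore
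$$F_\omega(\ell')\le-\pi\tau(\ell'^2-9m^2)\Phi^2-\frac2\pi\Psi^2\log\frac{\ell'}{3m}+e^{-m/2}(\Psi^2+\tau\Phi^2).$$
The two values of $\ell'^2$ have average at least $K^2m^2$, and $\ell'/(3m)\ge K/6$. Integration gives the two main terms of the proposition.

*Step 4: $|\ell|>3m$.* If $|\ell|\le q/2$, then $\ell'\ge|\ell|$, and $Z=Z_\omega$ gives $F_\omega(\ell')\le0$.

If $|\ell|>q/2$, take $Z=-\Psi\xi^m$. By (8), the discrete and continuous weighted norms are comparable on polynomials of degree less than $m$. Also $\sum w_\ell P_\omega^2\le|\omega|^{-2s}$. Apply the Hardy space bound with exponent $s$, and Cauchy's estimate on the disc $|\zeta-2i|\ell||\le|\ell|$. The coefficient of $\xi^j$ in $P_\omega$ is then at most $C^m|\ell|^{m-j}|\omega|^{-s}$ in modulus. It follows that
$$\Psi^2+\sum w_\ell(Z-Z_\omega)^2\le C^m|\omega|^{2-2s}.$$
Moreover, $\sum(w_{\ell'}-w_\ell)\xi^{2m}\le(\ell'^2+\kappa^2)^{-1/2}+Cm\ell^2$. The region $|\ell|>q/2$ thus contributes at most $C^m(Km/2)^{5-2m}$.

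Since $\Theta^+(0)=2^{-2\nu}(2\pi)^{-2}V_m$, Theorem IV.1(c) gives $V_m\ge(2m)^{-2m}$ for large $m$. So this contribution is $o(V_m)$ once $K$ is large. ∎

### E. Proof of Proposition V.3

By symmetry we take $\ell\ge0$. Fix $\ell$ and $\kappa\neq0$. Extend functions on $(-1,1)$ by $f(y+2)=e^{2i\kappa}f(y)$, and let $f_\xi$ be their coefficients in the orthonormal basis $e^{i\xi(y-1)}/\sqrt2$. Let $\Lambda$ be the multiplier $(\xi^2+\ell^2)^{1/2}$, and put $\|u\|_\pm^2=\langle\Lambda^{\pm1}u,u\rangle$. Define
$$\mathcal E_n=\{e^{\ell y}P(y):\deg P<n\}.$$

Orthonormalize the functions $e^{\ell y}y^j$ for $\|\cdot\|_-$ to obtain $u_0,u_1,\dots$. These do not depend on $m$. The functions $g_j=\Lambda^{-1}u_j$ form an orthonormal basis for $\|\cdot\|_+$, and $g_j\perp\mathcal E_j$ in $L^2$.

Consider the functions whose derivatives of order less than $m$ vanish at $\pm1$, with squared norm $\sum|f_\xi|^2/w_\ell$. The operator $(\partial+\ell)^m$ maps them isometrically onto $\{g:\|g\|_+<\infty,\ g\perp\mathcal E_m\}$. Indeed, integration by parts gives the inclusion, and both spaces have codimension $m$. So the functions $f_j=(\partial+\ell)^{-m}g_j$ with $j\ge m$ form an orthonormal basis, and
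$$V(\ell,\kappa):=\sum_{\xi_0}G_0(\ell,\xi_0)=\sum_{j\ge m}\|f_j\|^2 .$$

Define $D(\ell,\kappa)=\sum_{\xi_0}\Phi_\omega^2$ and $E(\ell,\kappa)=\sum_{\xi_0}\Psi_\omega^2$. Let $\gamma_j=g_j(1)$, and let $\beta_j$ be the jump of the extended function $u_j$ at $y=1$. All estimates below are uniform in $\kappa$.

**Lemma A.1.** Let $A_m=\frac{2m}\pi((2m+1)!!)^{-2}\int_{-1}^1(1-y^2)^{2m+1}dy$.

(i) $\|f_{m+p}\|^2\le CA_mm^{-1}p^{-10}$ for $p\ge1$ and $\ell\le m^{4/5}$.

(ii) $\|f_m\|^2=A_m(e^{-\ell^2/(2m)}+o(1))$, uniformly for bounded $\ell/\sqrt m$.

(iii) $V_m=(1+o(1))\,\pi\sqrt{2\pi m}\,A_m$.

*Proof. Step 1: an explicit basis.* Let $\ell\le m^{4/5}$ and $y=\cos\theta$. Let $U_n$ be the Chebyshev polynomials of the second kind. For $j\ge m$, put
$$\sigma_j=\sin((j+1)\theta+\ell\sin\theta),\qquad t_j=e^{\ell y}\sum_{p\le j}\frac{(-\ell)^p}{p!}U_{j-p}\in\mathcal E_{j+1}.$$
Then $e^{\ell y}\sigma_j=\sum_{p\ge0}\frac{\ell^p}{p!}\sin((j+1+p)\theta)$, so $\sigma_j\perp\mathcal E_j$. The same expansion with $-\ell$ and $-p$ gives $t_j=\sigma_j/\sin\theta+O(e^{-j})$.

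Let $g\perp\mathcal E_m$ with $\|g\|_+<\infty$. Expand $e^{\ell y}g$ in a sine series, and multiply the generating function of its coefficients by $e^{-\ell z}$. This gives, in $L^2(d\theta)$,
$$g=\sum_{j\ge m}a_j(g)\sigma_j,\qquad a_j(g)=\frac2\pi\int_{-1}^1g\,t_j\,dy .$$

*Step 2: the coefficients.* Regard $\sin n\theta$ as a function of $y$, extended by zero to $\mathbb R$. Its harmonic extension in the Joukowski variable shows that
$$|\partial|\sin n\theta=n(U_{n-1}\mathbf 1_{(-1,1)}-\rho_n),$$
where $\rho_n$ lives on $|y|>1$ and $|\rho_n(\pm\cosh t)|=e^{-nt}/\sinh t$. Summing translates gives the same identity for the quasi-periodic extensions, with
$$\|\rho_n\|_{L^1}\le2/n,\qquad\|\rho_n\|_{L^{40/39}}\le Cn^{-19/20}.$$
For a real sum $\sigma=\sum b_n\sin n\theta$, it follows that
$$\Big|\langle|\partial|\sigma,\sigma\rangle-\frac\pi2\sum nb_n^2\Big|\le2\Big(\sum|b_n|\Big)^2.\tag{10}$$

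Now $\sigma_j=\sum_{p\in\mathbb Z}J_p(\ell)\sin((j+1+p)\theta)$ with $\sum J_p(\ell)^2=1$. For $|p|>3j^{4/5}$ we have $|J_p(\ell)|\le2^{-|p|}$, so these terms are negligible. The others satisfy $\sum|J_p(\ell)|\le Cj^{2/5}$. By (10) and $\Lambda\le|\partial|+\ell$,
$$\|\sigma_m\|_+^2\le(1+o(1))\pi m/2 .$$
Similarly, with $p$ restricted to $|p|\le3j^{4/5}$,
$$t_j=|\partial|\sigma+\rho,\qquad\sigma=\sum_p\frac{J_p(\ell)}{j+1+p}\sin((j+1+p)\theta),$$
where $\langle|\partial|\sigma,\sigma\rangle=(1+o(1))\pi/(2j)$ and $\|\rho\|_{L^{40/39}}\le Cj^{-11/20}$.

For $g\perp\mathcal E_m$, Sobolev's inequality gives $\|g\|_{L^{40}}\le C\|g\|_+$. If $\ell\le1$, we use here that orthogonality to $e^{\ell y}$ bounds the coefficient $g_\kappa$ by the others. We conclude that
$$|a_j(g)|\le(1+o(1))\sqrt{2/(\pi j)}\,\|g\|_+ .\tag{11}$$
The functional $a_m$ vanishes on $g_j$ for $j>m$, and $a_m(\sigma_m)=1$. Thus $|a_m(g_m)|^2=(1+o(1))\,2/(\pi m)$. Also $a_p(g_j)=0$ for $p<j$.

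*Step 3: integration.* Let $B$ be a random variable with density proportional to $(1-b^2)^m$ on $[-1,1]$, and put $\zeta=y+i\sqrt{1-y^2}\,B$. We use Rodrigues' formula and Laplace's integral for the Gegenbauer polynomials $C_p^{(m+1)}$ [13]. They show that the $m$-fold primitive of $\sin((m+1+p)\theta)$ with zero data at $\pm1$ is
$$\frac{(-1)^m}{(2m+1)!!}(1-y^2)^{m+1/2}(m+1+p)\,\mathbb E\,\zeta^p .$$
The constant is found by comparing both sides as $y\to1$. Summing the series for $e^{\ell y}\sigma_{m+p}$ gives
$$W_p:=(\partial+\ell)^{-m}\sigma_{m+p}=\frac{(-1)^m}{(2m+1)!!}(1-y^2)^{m+1/2}\,\mathbb E\Big[e^{i\ell\sqrt{1-y^2}B}\zeta^p(m+1+p+\ell\zeta)\Big].$$

In $\|W_p\|^2$, the variable $y$ is weighted by $(1-y^2)^{2m+1}$. After normalization, this density is at most $C$ times the one proportional to $(1-y^2)^{m+1/2}$. Under the latter, $\zeta$ has a density proportional to $(1-|\zeta|^2)^m$ on the disc, so $\mathbb E|\zeta|^{2p}=\binom{m+1+p}p^{-1}$. For $p\ge1$ and $m\ge15$ we have $\binom{m+p}p\ge cmp^{14}$. Hence
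$$\|W_p\|\le C\sqrt{A_m}\,p^{-6}\qquad(p\ge1).$$
Since $f_j=\sum_{p\ge j-m}a_{m+p}(g_j)W_p$, the bound (11) proves (i).

The variable $\sqrt{2m}\,B$ converges to a standard normal one, and $y$ concentrates at zero. Thus $\|W_0\|^2=\frac\pi2mA_m(e^{-\ell^2/(2m)}+o(1))$, which proves (ii).

The density of $B$ has total variation $O(\sqrt m)$, so $|\mathbb Ee^{itB}|\le C\sqrt m/t$. Together with (i), this gives
$$V(\ell,\kappa)\le CA_m\big(\min(1,m/\ell^2)+1/m\big)\qquad(\ell\le m^{4/5}).$$
Since $V$ is nonincreasing in $\ell$, the range $m^{4/5}\le\ell\le3m$ contributes $O(m^{2/5}A_m)$ to $V_m$. For $\ell\ge3m$ use $V\le\sum w_\ell\le C\ell^{1-2s}$, whose integral is $o(A_m)$. Dominated convergence in $\ell/\sqrt m$ proves (iii). ∎

**Lemma A.2.** Put $S_n=\sum_{j<n}|\gamma_j|^2$ and $B_n=\sum_{j<n}|\beta_j|^2$. For large $n$ and $1\le\ell\le n^{2/3}$,
$$cn^4\le B_n\le Cn^4,\qquad S_n\le C\log n .$$
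Moreover, there are a nondecreasing sequence $S_n^*(\kappa)$, independent of $\ell$, and a number $b(\ell,\kappa)$, independent of $n$, with the following properties. With $d=\lceil n^{3/4}\rceil$, uniformly in $\ell$,
$$\frac2\pi\log n-C\le S_n^*\le C\log n,\qquad S^*_{n-d}-o(1)\le S_n+b(\ell,\kappa)\le S^*_{n+d}+o(1).\tag{12}$$

*Proof.* The numbers $S_n$ and $B_n$ are the squared norms of two functionals on $(\mathcal E_n,\|\cdot\|_-)$: the value $(\Lambda^{-1}u)(1)$ and the jump of $u$. Define $S_n^*$ like $S_n$, but for ordinary polynomials and the multiplier $\Lambda_*=(1+\xi^2)^{1/2}$.

*Step 1: upper bounds.* The Nikolskii and Markov inequalities give
$$\|u\|_\infty\le Cn\|u\|,\qquad\|u'\|\le Cn^2\|u\|$$
for polynomials of degree $O(n)$. They extend to $\mathcal E_n$ when $e^{\ell y}$ is replaced by its Taylor polynomial of degree $10n$.

Integration by parts now shows that half of $\|u\|^2$ lies at frequencies $|\xi|\le Cn^2$. Thus $\|u\|\le Cn\|u\|_-$, and $B_n\le Cn^4$. Splitting $\sum\Lambda^{-1}|u_\xi|$ at $|\xi|=n^2$ gives $S_n\le C\log n$. The same argument gives $S_n^*\le C\log n$.

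*Step 2: lower bounds.* Take an even integer $p$ with $|p-n/4|\le1$, and the polynomial
$$Q(\cos\theta)=\Big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big)^6 .$$
The function $f=e^{\ell(y-1)}(1-y^2)Q$ lies in $\mathcal E_n$, vanishes at $\pm1$, and has $\|f\|\le Cn^{-3}$. Its derivative lies in $\mathcal E_n$, has a jump of modulus $2$, and satisfies $\|f'\|_-^2\le\|f\|\|f'\|\le Cn^{-4}$. Hence $B_n\ge cn^4$.

Let $\delta_\xi=1/\sqrt2$ be the coefficients of the point mass at $y=1$. Then
$$S_n=\max_{u\in\mathcal E_n}\sum\Lambda^{-1}\big(|\delta_\xi|^2-|\delta_\xi-u_\xi|^2\big),\tag{13}$$
and the maximizer has $\|u\|_-^2=S_n$. The analogous formula holds for $S_n^*$. The polynomial $u=Q/\int Q$ satisfies $\|u\|\le Cn$ and $u_\xi=\delta_\xi+O(|\xi|/n^2)$. Therefore
$$S_n^*\ge\frac12\sum_{|\xi|\le n^2}\Lambda_*^{-1}-C\ge\frac2\pi\log n-C .$$

*Step 3: comparison.* Put $b=\frac12\sum(\Lambda_*^{-1}-\Lambda^{-1})$. By (13), $S_n+b$ is the maximum over $\mathcal E_n$ of
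$$\sum\big(\Lambda_*^{-1}|\delta_\xi|^2-\Lambda^{-1}|\delta_\xi-u_\xi|^2\big).\tag{14}$$
All maximizers in question have $\|u\|\le n^2$. Approximating $e^{\mp\ell y}$ by its Taylor polynomial of degree $d$ moves polynomials of degree less than $n-d$ into $\mathcal E_n$. It also moves $\mathcal E_n$ into the polynomials of degree less than $n+d$. The relative $L^2$ error is at most $e^{-d}$, which changes (14) by $o(1)$. Since $\Lambda\ge\Lambda_*$, this gives $S_n+b\ge S^*_{n-d}-o(1)$.

For the other inequality, let $u$ maximize (14). It suffices to show that
$$\sum(\Lambda_*^{-1}-\Lambda^{-1})|\delta_\xi-u_\xi|^2=o(1).$$
The function $\Lambda^{-1}(\delta-u)$ is orthogonal to $\mathcal E_n$ in $L^2$, and its norm is $O(\sqrt{\log n})$. For $|\xi|\le n/10$, Taylor's formula shows that $e^{i\xi y}$ is within $Ce^{-n}$ of $\mathcal E_n$. So these frequencies contribute $o(1)$. For the others, $\Lambda_*^{-1}-\Lambda^{-1}\le\ell^2\xi^{-2}\Lambda^{-1}$, and their contribution is $O(\ell^2n^{-2}\log n)$. ∎

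We now finish the proof of Proposition V.3.

*Step 1: bounds for fixed $\ell$ and $\kappa$.* For $u\in\bigcup_n\mathcal E_n$, write $u=(\ell-\partial)^mW$ on $(-1,1)$, where
$$W=\sum_{j\ge m}\langle u,f_j\rangle u_j$$
is a finite sum. The coefficients follow by integration by parts.

Apply $(\ell-\partial)^m$ to the extension of $W$, in the sense of distributions. The result has the coefficients $R_\xi=u_\xi-P(\xi)$ with $\deg P<m$, and $\sqrt2\,|c(P)|$ is the modulus of the jump of $W$. This operator is an isometry from $\|\cdot\|_-$ to the norm with weight $w_\ell$, and it maps $\mathcal E_m$ onto the polynomials of degree less than $m$. So $P$ is the best approximation of $(u_\xi)$. By linearity,
$$\Big|\sum_{\xi_0}u_{\xi_0}\Psi_\omega\Big|=\frac1{\sqrt2}\Big|\sum_{j\ge m}\langle u,f_j\rangle\beta_j\Big|,$$
$$\Big|\sum_{\xi_0}u_{\xi_0}\Phi_\omega\Big|=\Big|\sum w_\ell(\ell+i\xi)^mR_\xi\Big|=\sqrt2\,\Big|\sum_{j\ge m}\langle u,f_j\rangle\gamma_j\Big| .$$
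Letting $u\to f_m/\|f_m\|$ in $L^2$ gives
$$\sqrt{D/2}\ge|\gamma_m|\|f_m\|-\sum_{j>m}|\gamma_j|\|f_j\|,\qquad\sqrt{2E}\ge|\beta_m|\|f_m\|-\sum_{j>m}|\beta_j|\|f_j\| .$$

Fix $\epsilon\in(0,1)$ and a function $0\le\chi\in C_c^\infty(0,\infty)$ with $\chi(t)<\sqrt{2/\pi}\,e^{-t^2/2}$. Put $\chi_m(\ell)=m^{-1/2}\chi(\ell/\sqrt m)$. Constants may now depend on $\epsilon$ and $\chi$. By Lemma A.1 and Cauchy–Schwarz, for large $m$,
$$\frac{D_m}{V_m}\ge2\operatorname*{mean}_\kappa\int\chi_m\Big((1-\epsilon)|\gamma_m|^2-\frac Cm\sum_{p\ge1}p^{-8}|\gamma_{m+p}|^2\Big)d\ell,\tag{15}$$
$$\frac{E_m}{V_m}\ge\frac12\operatorname*{mean}_\kappa\int\chi_m\Big((1-\epsilon)|\beta_m|^2-\frac Cm\sum_{p\ge1}p^{-8}|\beta_{m+p}|^2\Big)d\ell .\tag{16}$$

*Step 2: the error terms.* For fixed $\ell$, only $m\asymp\ell^2$ contribute, and $\chi_m/m\le C\ell^{-3}$. By Lemma A.2, the sums over these $m$ satisfy
$$\sum_m|\gamma_{m+p}|^2\le C\log(\ell+p),\qquad\sum_mm^{-4}|\beta_{m+p}|^2\le Cp^4 .$$
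So the error terms in (15), and those in (16) divided by $m^4$, have a finite sum over all large $m$.

*Step 3: the average of $D_m/V_m$.* Put $\tilde S_m=S_m+b(\ell,\kappa)$, so that $|\gamma_m|^2=\tilde S_{m+1}-\tilde S_m$. Summation by parts from a large fixed $m_0$ gives
$$\sum_{m=m_0}^M\int\chi_m|\gamma_m|^2\,d\ell=\int\chi_M\tilde S_{M+1}\,d\ell+\sum_{m=m_0+1}^M\int(\chi_{m-1}-\chi_m)\tilde S_m\,d\ell+O(1).$$
By (12), the first term is at least $\frac2\pi(\int\chi)\log M-C$.

The function $\chi_{m-1}-\chi_m$ has integral zero and $L^1$ norm $O(1/m)$. By (12), the $m$-th term of the second sum is therefore at most
$$Cm^{-1}\big(S^*_{m+d}-S^*_{m-d}+o(1)\big),\qquad d=\lceil m^{3/4}\rceil,$$
in modulus. When these bounds are summed, each increment $S^*_{j+1}-S^*_j$ receives the weight $O(j^{-1/4})$. Since $S_j^*\le C\log j$, the second sum is $o(\log M)$.

The first lower limit in Proposition V.3 is thus at least $\frac4\pi(1-\epsilon)\int\chi$. Let $\epsilon\to0$ and $\int\chi\to1$.

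*Step 4: the average of $E_m/(m^4V_m)$.* By Lemma A.2, there is an integer $A$ such that $B_{An}-B_n\ge n^4$ for large $n$ and $1\le\ell\le n^{2/3}$. Choose $\chi$ positive on $[(2A)^{-1/2},1]$, and take $n=\lceil\ell^2\rceil$. For $C\le\ell\le\sqrt{M/(2A)}$ we obtain
$$\sum_{m\le M}\chi_m(\ell)\,\frac{|\beta_m|^2}{m^4}\ge\frac c\ell\cdot\frac{B_{An}-B_n}{n^4}\ge\frac c\ell .$$
Integrating over $\ell$ and using (16) proves the second inequality. ∎
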